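# Packing Steiner Trees: A Short Proof of the Lifting Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the Steiner tree packing polyhedron of a complete graph with two or more pairwise disjoint nets, each having at least two terminals. Grötschel, Martin and Weismantel showed that every nontrivial facet-defining inequality for the Steiner tree polyhedron of one net also defines a facet of this packing polyhedron. We give a short, self-contained proof. The idea is to route all other nets as stars centred at one leaf of the first tree, so that at most one edge needs repair. We also reprove their characterization of the facet-defining alternating cycle inequalities, for two nets of equal size that partition the nodes of a complete graph with unit capacities.

## 1 Introduction

The Steiner tree packing problem asks us to connect each of several node sets, called nets, without exceeding the edge capacities of a graph. Grötschel, Martin and Weismantel [GMW96] studied the associated polyhedron with a view to routing in VLSI-design; see also Martin's thesis [M92]. Their main general result is a lifting theorem (Theorem 5.3; numbers and comparisons refer to the preprint version). For a complete graph and disjoint nets, every nontrivial facet of the polyhedron of a single net yields a facet of the packing polyhedron when the other nets receive coefficient zero.

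The difficulty is to find, for each edge $e$, a packing that satisfies the inequality with equality and leaves $e$ unused. This is done in Lemma 5.2 of [GMW96], the only earlier proof known to us. There a degree identity for trees bounds the number of components left to the other nets. A nested case analysis follows, according to the position of $e$ and the sizes of the nets and of the components.

We instead route the other nets through a leaf of the first tree. Only one edge at this leaf is occupied, and it can be bypassed by a path of length two unless one specific star is in the way. A shortcut provides a suitable leaf, and one exchange removes the star. No degrees or components are counted, and small instances need no separate treatment.

Several ingredients are borrowed. Stars serve as Steiner trees throughout [GMW96], for instance in Lemma 3.7. Comparison with a tight tree containing an edge between two terminals occurs in case (2)(b) of their Lemma 5.2. Shortcutting and the indirect method of proving facets are standard.

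Section 2 fixes the notation, and section 3 contains the whole proof of the lifting theorem. Section 4, which is independent of section 3, treats the one joint facet theorem proved in detail in [GMW96], their Theorem 6.2.

## 2 Definitions and Notation

Throughout, $G=(V,E)$ is a complete graph and $\mathcal N=\{T_1,\dots,T_N\}$, $N\ge 2$, is a list of pairwise disjoint subsets of $V$, the *nets*, each with at least two nodes. The set of edges joining a node of $U$ to a node of $W$ is $[U:W]$. We abbreviate $[\{u\}:W]$ to $[u:W]$ and $[W:W]$ to $E(W)$. For an edge set $Q$, we write $V(Q)$ for its set of endnodes and $a(Q)$ for $\sum_{e\in Q}a_e$. Adding and removing an edge are written $Q+e$ and $Q-e$.

A *Steiner tree* for $T$ is any edge set in which all nodes of $T$ are connected to each other. It is *edge-minimal* if no proper subset is a Steiner tree for $T$. Equivalently, it is a tree that covers $T$ and has all its leaves in $T$.

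Given positive integer capacities $c$, consider the tuples $(S_1,\dots,S_N)$ of Steiner trees for $T_1,\dots,T_N$ that use each edge $e$ at most $c_e$ times. The convex hull of their incidence vectors $x=(x^1,\dots,x^N)$ is $\mathrm{STP}(G,\mathcal N,c)$. By a *packing* we always mean such a tuple with pairwise disjoint edge sets, so a packing is feasible for every $c$. It *avoids* $e$ if no $S_k$ contains $e$.

The polyhedron $\mathrm{STP}(G,\{T\},\mathbb 1)$ of a single net is defined in the same way. It is full-dimensional, because $E$ and all sets $E-e$ are Steiner trees. A facet is *trivial* if it is defined by $x_e\ge 0$ or $x_e\le 1$.

## 3 Lifting the Facets of a Single Net

Put $T=T_1$, and let $a^{\top}x\ge\alpha$ define a nontrivial facet of $\mathrm{STP}(G,\{T\},\mathbb 1)$. A Steiner tree $S$ for $T$ is a *tight tree* if $a(S)=\alpha$. A packing is *tight* if its first member is.

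We begin with some immediate facts. The facet lies in none of the hyperplanes $x_f=0$ and $x_f=1$, so every edge $f$ belongs to some tight tree and is missing from another. Adding $f$ to the latter shows that $a\ge0$. This has two consequences.

*Pruning.* Every Steiner tree for $T$ inside a tight tree is tight. In particular, a tight tree containing an edge $f\in E(T)$ contains an edge-minimal tight tree that still contains $f$. To obtain it, extend $f$ to a spanning tree of its component and repeatedly delete leaves outside $T$.

*Exchange.* If $S$ is tight, $f\in S$, and $(S-f)\cup Q$ is a Steiner tree for $T$, then $\alpha\le\alpha-a_f+a(Q)$, that is,
$$a_f\le a(Q). \tag{1}$$
Since every edge lies in a tight tree, (1) holds in particular whenever $Q$ is a path between the ends of $f$.

Call an edge set $[u:T\cup\{v\}]$, with distinct $u,v\notin T$, a *blocking star*. It is a Steiner tree for $T$ in which $uv$ is superfluous. Hence no edge-minimal Steiner tree for $T$ contains a blocking star.

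**Lemma 3.1** *Suppose that $H\subseteq E$ contains no blocking star and that some $t\in T$ has degree one in $H$. Then $E\setminus H$ contains pairwise disjoint Steiner trees for $T_2,\dots,T_N$. In particular, every edge-minimal Steiner tree for $T$ is the first member of a packing.*

**Proof.** Let $tu$ be the edge of $H$ at $t$. The stars $S_k=[t:T_k]$, $k\ge2$, will do unless $u\in T_k$ for some $k\ge 2$. In that case pick $v\in T_k\setminus\{u\}$. As $H$ contains no blocking star, there is a node $w\in T\cup\{v\}$ with $uw\notin H$. Then $w\ne t$ and $w\neq u$, so $wt\notin H$. Replace $ut$ in $S_k$ by $uw$ and $wt$. These edges lie in $E(T\cup T_k)$, so no other star uses them.

For the last assertion, let $H$ be the given tree and $t$ one of its leaves. $\square$

**Lemma 3.2** *Every edge $e$ is avoided by some tight packing.*

**Proof.** Suppose that all tight packings use $e$. Edge-minimal tight trees without $e$ exist by pruning. Let $S$ be an arbitrary one.

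*Some leaf of $S$ is not an end of $e$.* Otherwise $S$ is a path between the ends of $e$, and $e\in E(T)$. As long as the path has consecutive nodes $w,u,v$ with $u,v\notin T$, replace $wu,uv$ by $wv$. The path still covers $T$, stays tight by (1), and avoids $e$ because $v\notin T$. We end with a path $S'$ that has no edge in $E(V\setminus T)$. Then $(S',E(T_2),\dots,E(T_N))$ is a tight packing avoiding $e$, a contradiction.

*The shape of $S$.* By Lemma 3.1, the set $H=S+e$ must therefore contain a blocking star $[u:T\cup\{v\}]$. This star does not lie in $S$, so it contains $e$, and $u$ is an end of $e$.

For $r\in T$ let $Q_r$ be the path from $u$ to $r$ in $S$. By minimality, $S$ is the union of these paths. Each $Q_r$ is the single edge $ur$, unless $ur=e$, in which case $Q_r$ must start with the remaining star edge $uv$. Thus the paths start with different edges and, $S$ being a tree, meet only in $u$. In particular, none of them contains two nodes of $T$. Since $S$ was arbitrary,

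$$\text{no edge-minimal tight tree without } e \text{ contains an edge of } E(T). \tag{2}$$

*The exchange.* Keep $S$ and $u$ fixed. Choose distinct $s,t\in T$ and an edge-minimal tight tree $S_0$ containing $st$. By (2) we have $e\in S_0$, so $u$ is a node of $S_0$. Deleting $st$ splits $S_0$ into two parts, and by symmetry we may assume that $u$ lies in the part of $s$. Then $(S_0-st)\cup Q_t$ is a Steiner tree for $T$, and (1) gives $a_{st}\le a(Q_t)$. Hence the Steiner tree $(S\setminus Q_t)+st$ is tight. It contains $st$ but not $e$, so pruning it contradicts (2). $\square$

We can now prove the lifting theorem. The case $c=\mathbb 1$ is Theorem 5.3 of [GMW96]; larger capacities require no extra work.

**Theorem 3.3** *Let $G$ be a complete graph with positive integer capacities $c$, and let $T_1,\dots,T_N$, $N\ge2$, be pairwise disjoint nets with at least two nodes each. If $a^{\top}x\ge\alpha$ defines a nontrivial facet of $\mathrm{STP}(G,\{T_1\},\mathbb 1)$, then $a^{\top}x^1\ge\alpha$ defines a facet of $\mathrm{STP}(G,\mathcal N,c)$.*

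**Proof.** The inequality is clearly valid. It is strict for some packing: choose $e$ with $a_e>0$ and add it to the first member of a tight packing avoiding $e$. It therefore suffices to show that every equation $\sum_k (b^k)^{\top}x^k=\beta$ satisfied by all tight packings is a multiple of $a^{\top}x^1=\alpha$.

For an edge $e$, take a tight packing avoiding $e$ (Lemma 3.2). Adding $e$ to its $k$-th member keeps it tight if $k\ge2$ or $a_e=0$. Hence $b^k=0$ for $k\ge2$, and $b^1_e=0$ whenever $a_e=0$.

Now let $S$ be any tight tree and $S'\subseteq S$ an edge-minimal one. Then $a$ vanishes on $S\setminus S'$, and hence so does $b^1$. By Lemma 3.1, $S'$ is the first member of a tight packing, so $b^1(S)=b^1(S')=\beta$. Thus $(b^1)^{\top}x=\beta$ holds on the given facet of the full-dimensional polyhedron $\mathrm{STP}(G,\{T_1\},\mathbb 1)$. It follows that $(b^1,\beta)$ is a multiple of $(a,\alpha)$. $\square$

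**Remark 3.4** The last paragraph replaces the choice, in [GMW96], of $|E|$ affinely independent edge-minimal tight trees. These need not exist: $K_4$ has six edges, but only five paths between two given nodes.

## 4 Joint Facets: Alternating Cycle Inequalities

In this section $N=2$, $V=T_1\cup T_2$ and $|T_1|=|T_2|=l\ge2$.

**Definition 4.1** *Let $F\subseteq[T_1:T_2]$ be a Hamiltonian cycle, and let $F_1\subseteq E(T_2)$ and $F_2\subseteq E(T_1)$. Two diagonals of $F$ cross if their ends alternate along $F$. The pair $F_1,F_2$ is cross free if no edge of $F_1$ crosses an edge of $F_2$. It is maximal cross free if, moreover, neither set can be enlarged (within $E(T_2)$ and $E(T_1)$, respectively) without losing this property. The alternating cycle inequality is*
$$x^1(E\setminus(F\cup F_1))+x^2(E\setminus(F\cup F_2))\ \ge\ l-1. \tag{3}$$

We call the left-hand side the *cost*, and a packing is now *tight* if its cost is $l-1$.

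The validity argument in [GMW96] rests on a component estimate that is stated without derivation. Ours is longer, since we prove the estimate we use. It combines the usual parity argument for crossing curves with a count familiar from noncrossing partitions [K72]. For the facet property we use essentially the packings of [GMW96], with their steps (4) and (5) merged into one construction. The necessity argument is theirs.

**Theorem 4.2** *Let $G$ be complete, let $T_1,T_2$ partition $V$ with $|T_1|=|T_2|=l\ge2$, and let $F,F_1,F_2$ be as in Definition 4.1. Then (3) defines a facet of $\mathrm{STP}(G,\{T_1,T_2\},\mathbb 1)$ if and only if $F_1,F_2$ is maximal cross free.*

**Proof.** Number the nodes $1,\dots,2l$ along $F$ so that the odd nodes form $T_2$.

*Validity.* Let $F_1,F_2$ be cross free and let $(S_1,S_2)$ be a packing. Put $Z_k=S_k\cap(F\cup F_k)$. The components of $(V,Z_k)$ divide $T_k$ into, say, $m_k$ nonempty *classes*. Since $S_k$ needs at least $m_k-1$ further edges, it suffices to prove $m_1+m_2\ge l+1$.

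Let $s<t$ lie in the same class of $T_1$. We claim that $I=\{w\in T_2: s<w<t\}$ is a union of classes of $T_2$. Take a path $J\subseteq Z_1$ from $s$ to $t$. For each diagonal $d\in J$ choose an arc $A_d$ of $F$ between its ends. Let $C$ be the symmetric difference of these arcs, and put
$$R=C\,\triangle\,(J\cap F),\qquad W=(T_1\cap V(C))\cup(T_2\cap V(R)).$$
Replacing diagonals by arcs preserves degree parities, so $R$ is one of the two arcs of $F$ between $s$ and $t$. Thus $W\cap T_2$ is $I$ or $T_2\setminus I$, and the claim follows if no edge of $Z_2$ leaves $W$.

A node of $T_1$ has both or neither of its cycle edges in $C$. It belongs to $W$ exactly if it lies on an odd number of the arcs $A_d$. An edge of $F_2$ crosses no $d$, so each $A_d$ contains both of its ends or neither. Hence it does not leave $W$. For an edge $vw\in F$ with $v\in T_1$, we have $v\in W$ exactly if $vw\in C$, and $w\in W$ exactly if $vw\in R$. So $vw$ leaves $W$ only if it belongs to $J$, which is disjoint from $Z_2$. This proves the claim.

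Consequently, whenever $s\in T_1$ is not the largest node of its class, $s+1$ is the smallest node of its class. There are $l-m_1$ such nodes $s$, and node $1$ is also the smallest of its class. Hence $m_2\ge l-m_1+1$.

*A family of packings.* For $u\in T_1$ put $u'=u$, and for $u\in T_2$ put $u'=u+1$. Let $e=uv\notin F$. Then $u'\ne v'$. Let $Q$ be the path from $u'$ to $v'$ consisting of $e$ and, where present, the cycle edges $uu'$ and $vv'$. With $B$ one of the stars $[u':T_1]$ and $[v':T_1]$, set
$$S_1=(B-u'v')\cup Q .$$

If $e\notin E(T_2)$, then $Q$ contains at most one edge of $F$, and we set $S_2=F\setminus Q$. If $e\in E(T_2)$ crosses some $d\in F_2$, then $d$ joins the two paths of $F\setminus Q$, and we set $S_2=(F\setminus Q)+d$. Here we choose $B$ with $d\notin B-u'v'$, which is possible because the two stars share only $u'v'$.

In both cases $P_e=(S_1,S_2)$ is a packing. Its cost is $l-2$ if $e\in F_1$, and $l-1$ otherwise.

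*Sufficiency.* Let $F_1,F_2$ be maximal cross free, and suppose that all tight packings satisfy $(b^1)^{\top}x^1+(b^2)^{\top}x^2=\beta$. Put $\lambda=\beta/(l-1)$. Each of the following steps also holds with the two nets interchanged.

(a) *$b^1_e=0$ for $e\in F\cup F_1$.* If $B\subseteq E(T_1)$ is a spanning tree on $T_1$, then both $(B,F\setminus\{e\})$ and $(B+e,F\setminus\{e\})$ are tight packings.

(b) *$b^1_e=\lambda$ for $e\in E(T_1)$.* By (a), the tight packings $(B,F)$ give $b^1(B)=\beta$ for every such $B$. Any two adjacent edges of $E(T_1)$ form the symmetric difference of two spanning trees, so $b^1$ is constant on $E(T_1)$.

(c) *$b^1_e=\lambda$ for all $e\notin F\cup F_1$.* By maximality $P_e$ is defined, and it is tight. By (a) and (b), it gives $(l-2)\lambda+b^1_e=\beta$.

So the tight packings affinely span the hyperplane of (3). For $f\in E(T_2)$ the packing $(B,F+f)$ has cost $l$. Hence the polyhedron is full-dimensional and (3) defines a facet.

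*Necessity.* If some $e\in F_1$ crosses an edge of $F_2$, then $P_e$ violates (3). If the pair is cross free but not maximal, extend it to a maximal one. Then (3) is the sum of the resulting facet-defining inequality and at least one inequality $x^k_e\ge0$. Its face thus lies in two distinct hyperplanes, and is not a facet of the full-dimensional polyhedron. $\square$

## Conclusions

For complete graphs and disjoint nets, the lifting theorem rests on the fact that one leaf of the first tree can serve as a common centre for all other nets. If one more edge has to stay unused, a shortcut and an exchange overcome the two possible obstacles. The argument uses both the completeness of the graph and the disjointness of the nets, and we make no claim for other instances.
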